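\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Degenerate Quantum Codes with $3\le d\le n/50$\\
Obey Delsarte's Bound Exactly}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Degenerate quantum codes are now known to obey the quantum Hamming bound. This
note replaces that bound by the exact optimum of Delsarte's linear program, for
all $((n,K,d))_q$ codes, additive or not, with $d\ge3$ and
$d/n\le\max\{1/50,\ 1/2-2/\log_2q\}$. In this range impure codes lie strictly
below the optimum, and every optimal solution of the quantum linear program,
taken without shadow inequalities, is pure. A finite-length Elias--Bassalygo
bound follows in the same range.

\section{Upper Bounds on Quantum Codes}\label{sec:bounds}

Let $q\ge2$ be an integer. An $((n,K,d))_q$ code is a $K$-dimensional subspace
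of $(\mathbb C^q)^{\otimes n}$ whose projector $P$ satisfies
$PEP\in\mathbb CP$ for every operator $E$ acting on fewer than $d$ positions.
It is \emph{pure} if $PEP=0$ for every such traceless $E$. Degenerate codes are
impure. We write
\[
Q=q^2,\qquad N=\{0,\dots,n\},\qquad v_j=\binom nj(Q-1)^j,\qquad
V_t=\sum_{j=0}^tv_j .
\]
We expand polynomials of degree at most $n$ as $f=\sum_jf_jK_j$ in the
Krawtchouk basis
\[
K_j(x)=\sum_{s=0}^j(-1)^s(Q-1)^{j-s}\binom xs\binom{n-x}{j-s}.
\]

\begin{theorem}[Quantum Hamming Bound]\label{th:hamming}
If an $((n,K,d))_q$ code has $K>1$, then
$K\le q^n/V_{\lfloor(d-1)/2\rfloor}$.
\end{theorem}

For pure codes this is a dimension count. Among impure stabilizer codes,
Gottesman~\cite{gottesman97} treated $q=2$ with $d=3,5$, Ketkar et
al.~\cite{ketkar06} treated $d=3$, and Aly~\cite{aly07}, whose note is our
starting point, treated $d=5$. Li and Xing~\cite{li09} covered every fixed
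distance for large $n$. Zhang and Chen~\cite{zhang26a,zhang26b} proved the
theorem in full. It has since been strengthened as follows, which settled a
conjecture of Yu, Lai and Oh~\cite{yu10}.

\begin{theorem}[Grishin and Zabokritskiy \cite{grishin26}]\label{th:gz}
Let $f$ be a polynomial of degree less than $d$ with $f\ge0$ on $N$ and
$f(0)>0$. If an $((n,K,d))_q$ code has $K>1$ and $d\ge3$, then
$K\le q^nf_0/f(0)$.
\end{theorem}

The choice $f=(K_0+\dots+K_{\lfloor(d-1)/2\rfloor})^2$ gives
Theorem~\ref{th:hamming}. For classical codes and pure quantum codes the degree
need not be restricted. Call $f$ \emph{admissible} if
\[
f\ge0\text{ on }N,\qquad f(0)>0,\qquad f_j\le0\text{ for }d\le j\le n,
\]
and put
\[
\Lambda=\Lambda_q(n,d)=\max\{f(0)/f_0:\ f\text{ admissible}\}.
\]
Then $Q^n/\Lambda$ is the optimum of Delsarte's linear
program~\cite{delsarte72} for codes of length $n$ and distance $d$ over $Q$
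letters. Pure quantum codes are well known to satisfy
\begin{equation}\label{eq:delsarte}
K\le q^n/\Lambda .
\end{equation}
We call this \emph{Delsarte's bound}. It contains the inequalities of
Theorems~\ref{th:hamming} and~\ref{th:gz}.

Does (\ref{eq:delsarte}) hold for impure codes? Particular polynomials of high
degree were applied to impure codes by Ashikhmin and Litsyn~\cite{ashikhmin99}
and by Zhang and Chen~\cite{zhang26c}, who obtained bounds on the asymptotic
rate. At finite length, a positive answer for qubits would follow from the
purity conjecture of Calderbank, Rains, Shor and Sloane~\cite{calderbank98}.
That conjecture says that the solutions of the quantum linear program with
largest $K>1$ are pure. They checked it for $n\le50$, and it is left open
in~\cite{grishin26}.

In Section~\ref{sec:main} we prove (\ref{eq:delsarte}), with no loss factor,
for all codes with $d\ge3$ and $d/n\le\max\{1/50,\ 1/2-2/\log_2q\}$. As $q$
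grows, the second limit tends to the value $1/2$ set by the quantum Singleton
bound. Section~\ref{sec:long} shows that the gain over Theorem~\ref{th:gz} can
be exponential in $n$. Outside this range we do not improve
Theorem~\ref{th:gz}.

\section{Delsarte's Bound Holds in Two Ranges of Distances}\label{sec:main}

All that we use about quantum codes is the following property of their weight
enumerators.

\begin{theorem}\label{th:sl}
For every $((n,K,d))_q$ code there are real numbers $A_j,B_j$ $(j\in N)$ with
\begin{equation}\label{eq:sl}
\begin{gathered}
A_0=B_0=1,\qquad 0\le A_j\le B_j,\qquad A_j=B_j\ \text{ for }j<d,\\
B_j=\frac K{q^n}\sum_{i=0}^nA_iK_j(i).
\end{gathered}
\end{equation}
The code is pure if and only if $A_1=\dots=A_{d-1}=0$.
\end{theorem}
\begin{proof}
This is due to Shor and Laflamme~\cite{shor97} and, for general $q$, to
Rains~\cite{rains98}.
\end{proof}

A solution $(K,A,B)$ of (\ref{eq:sl}) may have any real $K>0$. We call it pure
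if $A_1=\dots=A_{d-1}=0$.

\begin{theorem}[Delsarte's Bound for Impure Codes]\label{th:main}
Let $q\ge2$ and $d\ge3$, and suppose that
\[
\textup{(a)}\quad d\le\frac n{50}\qquad\text{or}\qquad
\textup{(b)}\quad d\le\Big(\frac12-\frac2{\log_2q}\Big)n .
\]
\begin{enumerate}
\item[i)] Every solution of \textup{(\ref{eq:sl})}, and hence every
$((n,K,d))_q$ code, satisfies $K\le q^n/\Lambda$. The inequality is strict in
the impure case.
\item[ii)] In case \textup{(a)}, more precisely,
\[
K\le\frac{q^n}{\Lambda}\cdot
\frac{\sum_{i=0}^{d-1}(2/3)^iA_i}{\sum_{i=0}^{d-1}(3/4)^iA_i}.
\]
\item[iii)] The system \textup{(\ref{eq:sl})} has a pure solution with
$K=q^n/\Lambda$.
\end{enumerate}
\end{theorem}

Part iii) shows that no better bound in terms of $n,d,q$ can be drawn from
(\ref{eq:sl}) alone.

Following~\cite{ashikhmin99,aly07,li09,grishin26}, we prove that $f_i/f(i)$ is
largest at $i=0$. (The polynomial in~\cite{aly07} is the Krawtchouk transform
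of ours.) The difficulty is that we have no description of the optimal $f$. We
use its optimality instead: if $f$ were small near the origin, then subtracting
a comparison polynomial and dividing by a linear factor would contradict
complementary slackness. This division works only up to a certain degree. We
therefore truncate Delsarte's program, and prove afterwards that the truncation
has not changed its value.

\medskip\noindent\emph{Notation.}
Put $\kappa_j=K_j/v_j$, $\beta(x)=v_x/Q^n$ and $V=V_{d-1}$. The orthogonality
relation $\sum_{x\in N}\beta(x)K_i(x)K_j(x)=v_j\delta_{ij}$ gives
\begin{equation}\label{eq:coef}
f_j=\sum_{x\in N}\beta(x)f(x)\kappa_j(x).
\end{equation}
For $x\in N$, let $\chi_1,\dots,\chi_n$ be a list with $x$ entries equal to
$-1/(Q-1)$ and $n-x$ entries equal to $1$. Then $\kappa_j(x)$ is the average of
$\prod_{l\in J}\chi_l$ over the $j$-subsets $J$ of $\{1,\dots,n\}$. Let
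$\psi_j(x)$ be the average of $\prod_{l\in J}|\chi_l|$. Fix one of the two
cases, and set
\[
L=\lfloor n/4\rfloor,\ \ M=\lfloor n/5\rfloor\quad\text{in case (a)},\qquad
L=M=\lfloor(1-1/q)n/2\rfloor\quad\text{in case (b)},
\]
\[
\eta_1=2^nQ^{L-n}V,\qquad \eta_2=L(2/Q)^MV,\qquad \eta=\eta_1+\eta_2 .
\]

\medskip\noindent\emph{The truncated program.}
For a probability distribution $\mu$ on $N$ write $b_j=\sum_x\mu(x)K_j(x)$.
Maximize $\mu(0)$ subject to
\begin{equation}\label{eq:primal}
b_j=0\quad(1\le j<d),\qquad b_j\ge0\quad(d\le j\le L).
\end{equation}
The distribution $\beta$ is feasible. For the rest of this section, fix an
optimal $\mu$ and put $m=\mu(0)$. Linear programming duality gives a polynomial
$f$, which we also fix, with
\[
\deg f\le L,\quad f\ge0\text{ on }N,\quad f(0)\ge1,\quad
f_j\le0\ \ (j\ge d),\quad f_0=m .
\]
By (\ref{eq:coef}) and $|\kappa_j|\le1$ we have
\begin{equation}\label{eq:gv}
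f_j\le m\ \text{ for all }j,\qquad\text{and so}\qquad
1\le f(0)=\sum_jf_jv_j\le mV .
\end{equation}
In particular $m>0$. The chain
$m\le mf(0)\le\sum_x\mu(x)f(x)=\sum_jf_jb_j\le m$ now forces
\begin{equation}\label{eq:slack}
f(0)=1,\qquad \mu(x)f(x)=0\quad(1\le x\le n).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We use Lemmas~\ref{lem:psi}--\ref{lem:coef}, which are proved below. By
(\ref{eq:primal}) and Lemma~\ref{lem:tail}, $b_j\ge0$ for all $j\in N$. Hence
every admissible $g$ satisfies
$m\,g(0)\le\sum_x\mu(x)g(x)=\sum_jg_jb_j\le g_0$, with equality for $g=f$. Thus
$\Lambda=1/m$.

For any solution of (\ref{eq:sl}),
\[
\sum_{i<d}A_if(i)\le\sum_{i=0}^nA_if(i)=\frac{q^n}K\sum_{j=0}^nf_jB_j
\le\frac{q^n}K\sum_{i<d}A_if_i ,
\]
and therefore
\[
K\le\frac{q^n}\Lambda\cdot\frac{\sum_{i<d}A_i\,f_i/m}{\sum_{i<d}A_i\,f(i)} .
\]
The terms with $i=0$ both equal $1$. Parts i) and ii) follow from
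Lemma~\ref{lem:coef}.

For iii) take $K=q^nm$, $A_j=\mu(j)/m$ and $B_j=b_j$. By
Lemma~\ref{lem:values}, $A_j=0$ for $1\le j\le L$. Since $L\ge d$, it remains
only to check that $A_j\le B_j$ for $j>L$. For such $j$, inequality
(\ref{eq:tail}) with $L\ge n/5$ and $\eta\le1/20$ gives $A_j\le5/\psi_M(j)$.
Since $\psi_M(j)=\psi_j(M)$,
\[
v_j\psi_M(j)=\sum_s(Q-1)^{j-s}\binom Ms\binom{n-M}{j-s}
\ge(Q-1)^{\min(j,\,n-M)}\ge(Q/2)^M .
\]
Finally $(Q/2)^M=LV/\eta_2\ge25V$. So $A_j\le v_j/(5V)\le mv_j/5\le b_j$, by
(\ref{eq:gv}) and Lemma~\ref{lem:tail}.
\end{proof}

The first two lemmas collect elementary estimates.

\begin{lemma}\label{lem:psi}
The function $\psi_j$ is positive and nonincreasing on $N$, and $\psi_j(0)=1$.
For $x,j\in N$,
\[
|\kappa_j(x)|\le\psi_j(x)=\psi_x(j),\qquad
\psi_j(x)\ge\binom{n-x}j\Big/\binom nj ,
\]
\[
\psi_1(x)\le1-\frac{2x}{3n},\qquad
\psi_{j+1}(x)\le\psi_1(x)\psi_j(x)\quad(j<n),
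\]
\begin{equation}\label{eq:psi}
\psi_j(x)=\sum_{l=0}^j\binom jl\Big(1-\frac2Q\Big)^l\Big(\frac2Q\Big)^{j-l}
\kappa_l(x).
\end{equation}
\end{lemma}
\begin{proof}
We have $\psi_j(x)=\mathbb E\,(Q-1)^{-|J\cap X|}$, where $J$ and $X$ are
independent uniform subsets of sizes $j$ and $x$. Together with the triangle
inequality this gives all claims up to and including the first display. Next,
$\psi_1(x)=1-\frac{Q-2}{Q-1}\frac xn$ and $Q\ge4$. By Newton's inequalities for
the positive numbers $|\chi_l|$, the ratio $\psi_{j+1}(x)/\psi_j(x)$ is
nonincreasing in $j$, so it is at most $\psi_1(x)$. To get (\ref{eq:psi}),
expand the product of the factors $|\chi_l|=2/Q+(1-2/Q)\chi_l$.
\end{proof}

We use (\ref{eq:psi}) to regard $\psi_M$ as a polynomial of degree $M$. Its
Krawtchouk coefficients are nonnegative, and
$\sum_x\beta(x)\psi_M(x)=(2/Q)^M$.

\begin{lemma}\label{lem:param}
In both cases $d\le M\le L$, $\ n/5\le L\le(1-1/q)n/2$, $\ \eta\le1/20$, and
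\begin{equation}\label{eq:gap}
(x-L)\,\psi_1(x)^{L+1-M}\le3L/4\qquad(x\in N,\ x>L).
\end{equation}
In case \textup{(b)}, moreover, $n\ge7$, $\ \eta\le2^{-n}$ and
$Q^{L+d-n}\le16^{-n}$.
\end{lemma}
\begin{proof}
\emph{Case} (a). Here $n\ge150$, and the inequalities between $d,M,L,n$ are
clear. Let $V^*$ be the value of $V$ at $Q=4$. Then
\[
V^*\le147^{d-1}\Big(1+\frac3{147}\Big)^n\le\frac{c^n}{147},\qquad
c=147^{1/50}\cdot\frac{50}{49},\qquad 2^{-1/5}c<0.982 .
\]
Since $(Q-1)/3\le(Q/4)^2$, we have $V\le(Q/4)^{2(d-1)}V^*$. Both $M$ and $n-L$
exceed $2(d-1)$, so
\[
\eta\le\big(2^n4^{L-n}+L2^{-M}\big)V^*
\le\Big(1+\frac n2\Big)\frac{0.982^{\,n}}{147}.
\]
The right side decreases for $n\ge150$ and is less than $0.04$ at $n=150$. With
$r=L+1-M>n/20$, the left side of (\ref{eq:gap}) is at most
$xe^{-2rx/(3n)}\le3n/(2er)<12<3L/4$.

\emph{Case} (b). Put $\varepsilon=2/\log_2q$, so that $Q^\varepsilon=16$. Since
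$3\le d\le(1/2-\varepsilon)n$, we have $q>16$ and $n\ge7$. Also
$L-d+1>(\varepsilon-1/(2q))n>0$. Hence $L\ge d$ and
\[
Q^{d-1-L}\le16^{-n}q^{n/q}\le16^{-n}2^{n/4},\qquad
Q^{L+d-n}\le Q^{-\varepsilon n}=16^{-n}.
\]
With $V\le2^nQ^{d-1}$ and $L\le n/2$, these give $\eta_2\le(n/2)4^{-n}$ and
$\eta_1\le4^{-n}$. So $\eta\le2^{-n}<1/20$. From $L\ge3$ and $L>15n/32-1$ we
get $L\ge n/3$. Thus the left side of (\ref{eq:gap}) is at most
\[
\frac2{3n}(x-L)\Big(\frac{3n}2-x\Big)\le\frac{(3n/2-L)^2}{6n}
\le\frac{49n}{216}<\frac{3L}4 .\qedhere
\]
\end{proof}

The next lemma is an explicit case of the classical positivity of associated
orthogonal polynomials outside the range of their zeros. Division by a linear
factor is also familiar from the Christoffel--Darboux constructions
of~\cite{mceliece77,levenshtein95}.

\begin{lemma}\label{lem:divide}
Let $a\in(0,L]$ be real, and for $0\le j\le L$ define the polynomial
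\[
H_j(x)=\frac{\kappa_j(x)-\kappa_j(a)}{a-x}.
\]
Then $H_j$ is a nonnegative combination of $\kappa_0,\dots,\kappa_{j-1}$, and
$0\le H_j(x)\le1/a$ for $x=0,1,\dots,L$.
\end{lemma}
\begin{proof}
Put $\alpha_j=(Q-1)(n-j)$. Let $y\in[0,L]$, and suppose that a sequence has
$u_{-1}=0$, $u_0\ge0$ and
\begin{equation}\label{eq:super}
\alpha_ju_{j+1}\ge(\alpha_j+j-Qy)u_j-ju_{j-1}\qquad(0\le j<L).
\end{equation}
We claim that $u_j\ge0$ and $u_{j-1}\le(q+1)u_j$ for $0\le j\le L$. This holds
for $j=0$. If it holds for some $j<L$, then $j+y\le2L\le(1-1/q)n$ gives
\[
\alpha_ju_{j+1}\ge(\alpha_j-qj-Qy)u_j\ge(q-1)(n-j)u_j
=\frac{\alpha_ju_j}{q+1},
\]
which is the claim for $j+1$.

The Krawtchouk recurrence reads
$\alpha_j\kappa_{j+1}=(\alpha_j+j-Qx)\kappa_j-j\kappa_{j-1}$. Taking
$u_j=\kappa_j(y)$ shows that $\kappa_j\ge0$ on $[0,L]$ for $j\le L$. The
recurrence also gives
\[
H_0=0,\qquad \alpha_jH_{j+1}=(\alpha_j+j-Qa)H_j-jH_{j-1}+Q\kappa_j .
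\]
For fixed $l$, the coefficient of $\kappa_l$ in $H_j$ therefore satisfies
(\ref{eq:super}) with $y=a$, and so it is nonnegative. For integers
$0\le x\le L$ and $l\le L$ we have $0\le\kappa_l(x)\le1=\kappa_l(0)$. Hence
$0\le H_j(x)\le H_j(0)=(1-\kappa_j(a))/a\le1/a$.
\end{proof}

\begin{lemma}\label{lem:key}
Let $\tau\ge0$, and suppose that $F=f-\tau\psi_M$ has a real zero
$a\in(0,L]$. Then the polynomial $h(x)=F(x)/(a-x)$ satisfies
\[
\sum_{x\in N}\mu(x)h(x)\le(\eta_1+\tau\eta_2)\,\frac ma .
\]
\end{lemma}
\begin{proof}
We have $h=\sum_{j\le L}F_jv_jH_j$ and $F_j\le f_j$. In particular $F_j\le m$
for all $j$, and $F_j\le0$ for $j\ge d$. By Lemma~\ref{lem:divide}, the
coefficient $h_l$ is a nonnegative combination of the $F_j$ with $j>l$. So
$h_l\le0$ for $l\ge d$. As $\deg h<L$, the constraints (\ref{eq:primal}) give
\[
\sum_x\mu(x)h(x)=\sum_lh_lb_l\le h_0=\sum_x\beta(x)h(x).
\]
For integers $x\le L$, Lemma~\ref{lem:divide} gives
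$h(x)\le\sum_{j<d}mv_j/a=mV/a$. Since $\sum_{x\le L}\beta(x)\le2^nQ^{L-n}$,
these points contribute at most $\eta_1m/a$ to the last sum. For integers $x>L$
we have $x-a\ge1$ and $f(x)\ge0$, so $h(x)\le\tau\psi_M(x)$. By (\ref{eq:gv}),
these points contribute at most
$\tau(2/Q)^M=\tau\eta_2/(LV)\le\tau\eta_2m/a$.
\end{proof}

\begin{lemma}\label{lem:values}
We have $f>(1-\eta)\psi_M$ on $[0,L]$. Consequently
$\mu(1)=\dots=\mu(L)=0$.
\end{lemma}
\begin{proof}
Take $\tau=1-\eta$, so that $F(0)=\eta>0$. Suppose that $F$ has a zero in
$(0,L]$, and let $a$ be the smallest one. Then $h\ge0$ on $[0,a]$. If $x>a$ and
$\mu(x)>0$, then $f(x)=0$ by (\ref{eq:slack}), and so
$h(x)=\tau\psi_M(x)/(x-a)>0$. Hence
\[
\sum_x\mu(x)h(x)\ge m\,h(0)=\eta m/a .
\]
This contradicts Lemma~\ref{lem:key}, because $\eta_1+\tau\eta_2<\eta$. So
$F>0$ on $[0,L]$. In particular $f$ is positive at $1,\dots,L$, and
(\ref{eq:slack}) gives the second claim.
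\end{proof}

A second use of Lemma~\ref{lem:key} shows that the omitted constraints hold
automatically.

\begin{lemma}\label{lem:tail}
We have
\begin{equation}\label{eq:tail}
\sum_{x>L}\frac{\mu(x)\psi_M(x)}{x-L}\le(1+\eta)\frac mL ,
\end{equation}
and $b_j\ge mv_j/5$ for $L<j\le n$.
\end{lemma}
\begin{proof}
Let $\Sigma$ be the left side of (\ref{eq:tail}). Apply Lemma~\ref{lem:key}
with $a=L$ and $\tau=f(L)/\psi_M(L)>0$. By Lemma~\ref{lem:values} and
(\ref{eq:slack}), its conclusion reads
\[
(1-\tau)\frac mL+\tau\Sigma\le(\eta_1+\tau\eta_2)\frac mL .
\]
Since $\eta_1\le1$, we get $\tau\Sigma\le\tau(1+\eta_2)m/L$, which proves
(\ref{eq:tail}).

For $j>L$, Lemma~\ref{lem:psi} gives $|\kappa_j|\le\psi_M\psi_1^{L+1-M}$ on
$N$. By (\ref{eq:gap}),
\[
\frac{b_j}{v_j}=m+\sum_{x>L}\mu(x)\kappa_j(x)\ge m-\frac{3L}4\Sigma
\ge\Big(1-\frac34\cdot\frac{21}{20}\Big)m\ge\frac m5 .\qedhere
\]
\end{proof}

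It remains to compare the coefficients of $f$ with its values.

\begin{lemma}\label{lem:coef}
For $1\le i<d$ we have $f_i/m<f(i)$. In case \textup{(a)} we have
$f_i/m\le(2/3)^i$ and $f(i)\ge(3/4)^i$.
\end{lemma}
\begin{proof}
By (\ref{eq:coef}), $\nu=\beta f/m$ is a probability distribution on $N$ with
$\sum_x\nu(x)\kappa_j(x)=f_j/m$. Let $0<\rho<1$ and $p=(1-\rho)(1-1/Q)$. For
$x\in N$,
\[
\rho^x=\prod_{l=1}^n(1-p+p\chi_l)
=\sum_{j=0}^n\binom njp^j(1-p)^{n-j}\kappa_j(x).
\]
Since $f_j\le m$ for $j<d$ and $f_j\le0$ for $j\ge d$, it follows that
\[
\sum_x\nu(x)\rho^x\le T(p):=\sum_{j<d}\binom njp^j(1-p)^{n-j}.
\]
So $\nu(\{0,\dots,u\})\le\rho^{-u}T(p)$ for each integer $0\le u<n$. By
Lemma~\ref{lem:psi},
\begin{equation}\label{eq:split}
f_i/m\le\psi_i(u+1)+\rho^{-u}T(p).
\end{equation}

\emph{Case} (a). Take $u=\lfloor21n/40\rfloor$ and $\rho=1/3$. Then
$\psi_i(u+1)\le\psi_1(u+1)^i\le(13/20)^i$. Also $p\ge1/2$, so
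$T(p)\le T(1/2)\le2^{-n}49^{d-1}(50/49)^n$. Therefore
\[
\rho^{-u}T(p)\le\frac1{49}\Big(3^{21/40}\,49^{1/50}\,\frac{25}{49}\Big)^n
\le\frac{0.99^{\,50d}}{49}\le\frac{(2/3)^d}{49}.
\]
Since $13/20=(39/40)(2/3)$, inequality (\ref{eq:split}) gives
$f_i/m\le(39/40+1/49)(2/3)^i\le(2/3)^i$. On the other hand,
Lemmas~\ref{lem:psi} and~\ref{lem:values} give
\[
f(i)\ge\frac{19}{20}\prod_{l=0}^{i-1}\Big(1-\frac M{n-l}\Big)
\ge\frac{19}{20}\Big(\frac{39}{49}\Big)^i\ge\Big(\frac34\Big)^i .
\]

\emph{Case} (b). Take $u=L=M$ and $\rho=1/Q$. Then $1-p\le2/Q$, so
$\rho^{-u}T(p)\le4^nQ^{L+d-n}\le4^{-n}$ by Lemma~\ref{lem:param}. Since
$i+L\le n$, Lemma~\ref{lem:psi} gives $\psi_L(i)\ge2^{-n}$. It also gives
$\psi_i(L+1)=\psi_{L+1}(i)\le(1-\frac2{3n})\psi_L(i)$. Hence
\[
\frac{f_i}m\le\Big(1-\frac2{3n}+2^{-n}\Big)\psi_L(i)
<(1-2^{-n})\psi_L(i)<f(i).
\]
Here we used $2^n>3n$, then $\eta\le2^{-n}$ and Lemma~\ref{lem:values}.
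\end{proof}

Two questions remain. We do not know whether every code with $K>1$ satisfies
(\ref{eq:delsarte}) outside the ranges (a) and (b). Also, the program in the
purity conjecture of~\cite{calderbank98} contains the shadow inequalities as
well as (\ref{eq:sl}), so its optimum may be smaller than $q^n/\Lambda$.
Theorem~\ref{th:main} proves, in its range, the analogue of the conjecture
without those inequalities. It does not prove the conjecture itself.

\section{Maximal Dimension of Long Codes}\label{sec:long}

In the range of Theorem~\ref{th:main}, every admissible polynomial bounds
impure codes, with no further condition to check at the weights
$1,\dots,d-1$. We work out one example and compare it with the bounds of
Section~\ref{sec:bounds}.

\subsection{The Elias--Bassalygo Bound}

The polynomial below is the linear programming form of the classical
Johnson and Elias--Bassalygo arguments. Matrices on a Hamming sphere are used
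in the same way in~\cite{zhang26c} to bound the asymptotic rate of quantum
codes.

\begin{lemma}\label{lem:elias}
Let $n,d,q$ be as in Theorem~\ref{th:main}. Let $1\le w\le n$ be an integer
with
\[
\Delta:=d-2w+\frac{Qw^2}{(Q-1)n}>0 .
\]
Then every $((n,K,d))_q$ code satisfies $K\le d\,q^n/(\Delta v_w)$.
\end{lemma}
\begin{proof}
Let $S$ be the set of words of weight $w$ in $\mathbb Z_Q^n$, and let
$\partial$ denote Hamming distance. Replace each letter of $u\in S$ by the
corresponding unit vector of $\mathbb R^Q$. This gives vectors $\phi(u)$ with
$\langle\phi(u),\phi(u')\rangle=n-\partial(u,u')$. Let $\bar\phi$ be their
mean. For each $u\in S$, the mean of $\partial(u,u')$ over $u'\in S$ is
$d-\Delta$. Hence
\[
d-\partial(u,u')=\Delta+\langle\phi(u)-\bar\phi,\ \phi(u')-\bar\phi\rangle .
\]
This matrix is positive semidefinite, and its entries sum to $\Delta v_w^2$.

The number $c_j$ of ways to write a given word of weight $j$ as $u-u'$ with
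$u,u'\in S$ depends only on $j$. For $y\in\mathbb Z_Q^n$ of weight $x$ and
$\omega=e^{2\pi\mathrm i/Q}$ we therefore have
\[
g(x):=\sum_j(d-j)c_jK_j(x)
=\sum_{u,u'\in S}\big(d-\partial(u,u')\big)\,\omega^{y\cdot(u-u')}\ge0 .
\]
So $g$ is admissible, with $g_0=dv_w$ and $g(0)=\Delta v_w^2$. Now apply
Theorem~\ref{th:main}.
\end{proof}

\subsection{Comparison with the Hamming Bound}

\begin{lemma}\label{lem:gain}
Let $d=2t+1$ with $3\le d\le n/50$, and put $s=\lfloor t^2/(2n)\rfloor$. Every
$((n,K,d))_q$ code satisfies
\[
K\le2d\Big(\frac d{2n}\Big)^{s}\,\frac{q^n}{V_t}.
\]
\end{lemma}
\begin{proof}
Take $w=t+s<d$ in Lemma~\ref{lem:elias}. Then $\Delta\ge1-2s+t^2/n\ge1$. For
$j<d$ we have $v_{j+1}/v_j\ge3(n-d)/d\ge2n/d$. Thus $v_w\ge(2n/d)^sv_t$ and
$V_t\le2v_t$.
\end{proof}

The Appendix shows that for $d=2t+1$ and $n\ge7q^2d$, no polynomial in
Theorem~\ref{th:gz} gives a bound below $q^n/(3V_t)$. So for odd $d\ge3$ with
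$n\ge\max\{50,7q^2\}\,d$, our bound is at most $6d\cdot100^{-s}$ times the best
bound of Theorem~\ref{th:gz}. This factor is exponentially small in $n$ when
$d/n$ stays bounded away from zero.

\section{Appendix}

\subsection*{A Limit on Polynomials of Degree Less Than $d$}

The following lemma is used only for the comparison at the end of
Section~\ref{sec:long}, and we claim no novelty for it. The pairing of roots in
its proof is standard~\cite{peled08,grishin26}, and the resulting quadratic
form is studied in~\cite[Section~4]{grishin26}.

\begin{lemma}\label{lem:low}
Let $d=2t+1\ge3$ and $n\ge7Qd$. If $\deg g\le2t$ and $g\ge0$ on $N$, then
$g(0)\le3V_t\,g_0$.
\end{lemma}
\begin{proof}
These polynomials form a pointed polyhedral cone of dimension $2t+1$, and the
claim is linear in $g$. So we may assume that $g$ spans an extreme ray and that
$g(0)>0$. Then $g$ has $2t$ distinct zeros in $\{1,\dots,n\}$, all simple. A
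maximal block of consecutive zeros not containing $n$ has even length, since
$g$ is positive at the integers on either side. The total is even, so a block
containing $n$ has even length as well. Hence $g(x)=R(x)R(x+1)$ for a real
polynomial $R$ of degree $t$.

Give the polynomials of degree at most $t$ the inner product of $L^2(\beta)$,
so that $\|K_j\|^2=v_j$. The map $K_j\mapsto K_{j-1}$, $K_0\mapsto0$, has norm
\[
\sigma=\sqrt{\frac t{(Q-1)(n-t+1)}},
\]
and $n\ge14Qt$ gives $Q\sigma\le1/3$. The generating function
$\sum_jK_j(x)z^j=(1+(Q-1)z)^{n-x}(1-z)^x$ yields
\[
K_j(x+1)-K_j(x)=-Q\sum_{l=1}^j(1-Q)^{l-1}K_{j-l}(x).
\]
So $R^+(x)=R(x+1)$ satisfies
$\|R^+-R\|\le\sum_{l\ge1}(Q\sigma)^l\|R\|\le\|R\|/2$. It follows that
$g_0=\langle R,R^+\rangle\ge\|R\|^2/2$. By the Cauchy--Schwarz inequality,
$|R(0)|\le\sqrt{V_t}\,\|R\|$, and likewise for $R^+$. Therefore
\[
g(0)=R(0)R^+(0)\le\tfrac32V_t\|R\|^2\le3V_t\,g_0 .\qedhere
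\]
\end{proof}

\end{document}
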